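\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}_\gamma}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\piout}{{\pi_{\mathrm{out}}}}

\title{Sinkhorn Value Iteration Pays for Its Own Rounding,\\
and Can be Analyzed in Two Lemmas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of \citet{Calo24} for Sinkhorn
Value Iteration (SVI), a method for computing optimal transport distances and
bisimulation metrics between Markov chains. The original argument treats the cost
of the iterates and their constraint violations separately, and controls the
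latter through an inequality in which they appear on both sides. We instead add
the two quantities and bound their sum round by round, using an identity obtained
by taking the logarithm of the update. Beyond elementary facts, only Pinsker's
inequality is needed. The proof covers the same algorithm, stepsize and output,
and lowers the constant in the iteration bound from $324$ to $81$. With a larger
stepsize, it also improves the dependence on the horizon from $(1-\gamma)^{-5}$
to $(1-\gamma)^{-4}$.
\end{abstract}

\section{Introduction}

Deciding how similar two random processes are is a basic task in formal
verification, reinforcement learning and applied probability. For Markov chains,
one answer is given by bisimulation metrics \citep{DGJP04,FPP04}, and another by
optimal transport over couplings that respect the order of time
\citep{Moulos21}. \citet{Calo24} pointed out that the two answers agree, and
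introduced Sinkhorn Value Iteration to compute them. Their main theorem bounds
the number of iterations that SVI needs to find an $\varepsilon$-optimal coupling.

The difficulty in proving this theorem is that each update of SVI enforces the
dynamics of only one of the two chains. The output must therefore be rounded to a
true coupling, and rounding may raise its cost. The original proof, which is the
only one known to us, reduces the transport problem to a Markov decision process
and then to a linear program. It identifies SVI with a mirror-descent method for
that program, and then derives one bound for the regret and another for the total
constraint violation.

In this paper we work directly with the update rule. Its logarithm shows that the
cost of an iterate, plus a relative entropy measuring the length of the last
step, equals the cost of any true coupling plus a telescoping term. Up to a small
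additive error, this relative entropy covers the price of rounding, separately in
each pair of states. Summing over the rounds finishes the proof. The ingredients
come from the analysis of Mirror Sinkhorn by \citet{BB23} and from
entropy-regularized control, as detailed in Appendix~\ref{app:related}.

\paragraph{Notations.} We write $\Sw=\X\times\Y$, with generic elements $s=xy$
and $s'=x'y'$. The marginals of a distribution $F$ on $\Sw$ are $F^\X$ and
$F^\Y$. For a distribution $\mu$ on $\Sw\times\Sw$, the symbol $\E_\mu$ denotes
expectation over $(s,s')\sim\mu$. The total variation distance
$\TV(p,q)=\frac12\|p-q\|_1=\sum_i(p_i-q_i)_+$ and the relative entropy
$\KL(p\|q)=\sum_i p_i\log(p_i/q_i)$ of two distributions are related by Pinsker's
inequality, $2\,\TV(p,q)^2\le\KL(p\|q)$.

\section{Preliminaries}

Fix two Markov chains with finite state spaces $\X,\Y$ and transition kernels
$P_\X,P_\Y$, a starting pair $s_0=x_0y_0$, a cost $c:\Sw\to[0,\infty)$ and a
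discount factor $\gamma\in(0,1)$. Set
\[
 B=\frac{\|c\|_\infty}{1-\gamma}\qquad\text{and}\qquad L=\log|\X||\Y|.
\]
We assume $c\ne0$ and $|\Sw|\ge2$, since otherwise all couplings have the same
cost.

\subsection{Optimal transport between Markov chains}

A \emph{bicausal coupling} is a process $S_t=X_tY_t$ with $S_0=s_0$ such that,
given $S_0,\dots,S_t$, the laws of $X_{t+1}$ and $Y_{t+1}$ are $P_\X(\cdot|X_t)$
and $P_\Y(\cdot|Y_t)$. The distance $\W(s_0)$ is the infimum of
$\E\sum_{t\ge0}\gamma^tc(S_t)$ over all bicausal couplings.

For a Markov kernel $\pi$ on $\Sw$, let $V^\pi(s)$ be the expected discounted
cost of the chain that follows $\pi$ from $s$. Thus $0\le V^\pi\le B$ and
$V^\pi(s)=c(s)+\gamma\sum_{s'}\pi(s'|s)V^\pi(s')$. The \emph{marginal error} of
$\pi$ at $s$ is
\[
 d_s(\pi)=\TV\bigl(\pi(\cdot|s)^\X,P_\X(\cdot|x)\bigr)
         +\TV\bigl(\pi(\cdot|s)^\Y,P_\Y(\cdot|y)\bigr).
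\]
The kernel is \emph{valid} if $d_s(\pi)=0$ for all $s$, in which case it
generates a bicausal coupling.

\subsection{Occupancy couplings}

The \emph{occupancy} of any $\Sw$-valued process started at $s_0$ is the
distribution
\[
 \mu(s,s')=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb{P}[S_t=s,\ S_{t+1}=s'].
\]
Because $\sum_t\gamma^t(f(S_t)-\gamma f(S_{t+1}))$ telescopes to $f(s_0)$, every
occupancy, and hence every average of occupancies, satisfies the \emph{flow
identity}
\begin{equation}\label{eq:flow}
 \E_\mu\bigl[f(s)-\gamma f(s')\bigr]=(1-\gamma)f(s_0)
 \qquad\text{for all } f:\Sw\to\mathbb{R}.
\end{equation}
For a distribution $\mu$ on $\Sw\times\Sw$, put $\nu_\mu(s)=\sum_{s'}\mu(s,s')$
and $\pi_\mu(s'|s)=\mu(s,s')/\nu_\mu(s)$, using $P_\X(x'|x)P_\Y(y'|y)$ instead
when $\nu_\mu(s)=0$. If $\mu=\mu^\pi$ is the occupancy of the chain with kernel
$\pi$, then $\mu(s,s')=\nu_\mu(s)\pi(s'|s)$. We call $\mu$ \emph{$\X$-coherent} if
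\[
 \sum_{y'}\mu(s,x'y')=\nu_\mu(s)P_\X(x'|x)\qquad\text{for all } s,x',
\]
and define $\Y$-coherence symmetrically. The occupancy of a bicausal coupling has
both properties, as one sees by conditioning on $S_t$. In particular, it charges
only \emph{admissible} transitions, meaning those with $P_\X(x'|x)P_\Y(y'|y)>0$.

\section{Sinkhorn Value Iteration}

\subsection{Formal definition}

We recall Algorithm~1 of \citet{Calo24} in the setting of their theorem, where
the fixed-point equations are solved exactly ($m=\infty$ in their notation).
Start from $\pi_1(s'|s)=1/|\Sw|$, fix a stepsize $\eta>0$, and perform rounds
$k=1,\dots,K-1$. In an odd round, solve the \emph{Bellman--Sinkhorn equations}
\begin{equation}\label{eq:BS}
 V_k(s,x')=-\frac1\eta\log\sum_{y'}\frac{\pi_k(x'y'|s)}{P_\X(x'|x)}\,
 e^{-\eta Q_k(s,x'y')},
\end{equation}
where $Q_k(s,s')=c(s)+\gamma v_k(s')$ and $v_k(s)=\sum_{x'}P_\X(x'|x)V_k(s,x')$.
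Then set
\begin{equation}\label{eq:update}
 \pi_{k+1}(s'|s)=\frac{\pi_k(s'|s)\,e^{-\eta Q_k(s,s')}}
 {\sum_{y''}\pi_k(x'y''|s)\,e^{-\eta Q_k(s,x'y'')}}\;P_\X(x'|x).
\end{equation}
These formulas concern only those $x'$ with $P_\X(x'|x)>0$, and the other entries
of $\pi_{k+1}$ are zero. The update gives $\pi_{k+1}(\cdot|s)$ the correct
$\X$-marginal. Even rounds do the same for $\Y$.

The iteration is well defined. By induction, $\pi_k$ is positive on all
admissible transitions, so the sums over $y'$ and $y''$ are positive. Since
log-sum-exp is $1$-Lipschitz in the supremum norm, the right-hand side of
\eqref{eq:BS} is a $\gamma$-contraction in $V_k$ and has a unique fixed point.

With $\mu_k=\mu^{\pi_k}$ and $\overline\mu=\frac1K\sum_{k=1}^K\mu_k$, the output
is $\piout=\rho(\pi_{\overline\mu})$. Here $\rho(\pi)$ is obtained by applying
the rounding procedure of \citet{AWR17} to each matrix $F=\pi(\cdot|s)$, with
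targets $p=P_\X(\cdot|x)$ and $q=P_\Y(\cdot|y)$:
\begin{enumerate}
 \item Scale down every row whose sum exceeds its target in $p$ to that target.
 \item Scale down every column whose sum now exceeds its target in $q$ to that
 target.
 \item Let $a,b\ge0$ be the remaining row and column deficits. Each sums to the
 mass $\theta$ removed so far. If $\theta>0$, add the matrix $ab^\top/\theta$.
\end{enumerate}
The added matrix has marginals $a$ and $b$, so $\rho(\pi)$ is valid.

\subsection{Convergence guarantees}

The result we set out to prove is the following.

\begin{theorem}[Theorem~2 of \citealp{Calo24}]\label{thm:main}
Let $s_0$ be any starting pair, and run SVI with
$\eta=\frac{1}{4\|c\|_\infty}\sqrt{(1-\gamma)^3L/K}$. Then
$V^\piout(s_0)\le\W(s_0)+\varepsilon$ whenever
\[
 K\ge\frac{324\,\|c\|_\infty^2\log|\X||\Y|}{(1-\gamma)^5\varepsilon^2}.
\]
\end{theorem}

It follows by substitution from a bound that holds for every stepsize.

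\begin{theorem}\label{thm:general}
For every $s_0$, every $\eta>0$ and every $K\ge1$, the output of SVI satisfies
\[
 V^\piout(s_0)-\W(s_0)\le\frac1{1-\gamma}
 \left(\frac{L}{\eta K}+\frac{\eta B^2}{8}+\frac{4B}{K}\right).
\]
\end{theorem}

Appendix~\ref{app:proof} contains the complete proofs of both theorems. It does
not depend on the other appendices.

\section{Discussion}

We close with three comments on the argument.

\paragraph{Dependence on the horizon.} For $\eta=\sqrt{8L/K}/B$, the bound of
Theorem~\ref{thm:general} becomes
\[
 \frac{\|c\|_\infty}{(1-\gamma)^2}\left(\sqrt{\frac{L}{2K}}+\frac4K\right)
 \le\frac{6\|c\|_\infty}{(1-\gamma)^2}\sqrt{\frac LK},
\]
where we used $KL\ge\log2$. Hence
$K\ge36\|c\|_\infty^2L/((1-\gamma)^4\varepsilon^2)$ iterations suffice.
\citet[Theorem~6]{Calo24} obtained this order only for a different method,
Sinkhorn Policy Iteration, which rounds after every update.

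\paragraph{The starting pair.} The kernels $\pi_k$ do not depend on $s_0$, but
the occupancies used to average them do. As in the original proof, the guarantee
at $s_0$ concerns the output formed from $s_0$. An example in
Appendix~\ref{app:aux} shows that this is necessary.

\paragraph{Limitations.} Like the original theorem, ours concerns exact solutions
of \eqref{eq:BS} and the averaged output. We make no claim about the last
iterate, or about versions that apply the Bellman--Sinkhorn operator a fixed
number of times per round.

\appendix

\section{Extended discussion of related work}\label{app:related}

\subsection{The original analysis}

The algorithm, the occupancy formalism and the way we measure constraint
violations are due to \citet{Calo24}. Their proof has three parts.

First, they obtain an optimal comparator from dynamic programming and a linear
programming characterization (their Theorems~1 and~3 and Lemma~1). We compare
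with an arbitrary bicausal coupling, so we need neither the existence of an
optimal coupling nor the sufficiency of Markovian ones.

Second, they identify the update with a Bregman proximal step through a
Lagrangian, and derive a regret bound from the first-order optimality conditions
(their Proposition~1, Lemma~2 and Theorem~5). We use only the logarithm of
\eqref{eq:update}, and never need to know that the update minimizes anything.

Third, they bound the violations by the distances $\|\mu_{k+1}-\mu_k\|_1$, these
distances by relative entropies of occupancies, and those by conditional relative
entropies. The last are bounded in terms of the violations again, and the
resulting inequality is solved (their Lemmas~3--6 and Theorem~4). We keep only a
rounding estimate, Lemma~\ref{lem:round}, which does the work of their Lemmas~4
and~5. The rest is replaced by the pointwise inequality \eqref{eq:pinsker}. In
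particular, we never estimate the distance between two occupancies. Passing from
conditional to joint relative entropy costs a factor $1/(1-\gamma)$ in their
proof, and this is the factor we save.

\subsection{Sinkhorn methods and regularized control}

In the static setting, \citet{BB23} already consider the objective plus a
multiple of the marginal error, and bound this error by the distance between
consecutive iterates. We take both ideas from them. Absorbing such a distance by
Pinsker's inequality is the usual step in the analysis of entropic mirror descent
\citep{BT03}. Penalties of size $1/(1-\gamma)$ for violated constraints also
appear in the analysis of a different, primal-dual method by \citet{Calo25}. The
proof of Lemma~\ref{lem:round} combines the mass count of \citet{AWR17} with the
standard performance-difference argument \citep{KL02}.

Lemma~\ref{lem:identity} is a version of the path-consistency identity of
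entropy-regularized control \citep{Nachum17}. It can also be read as a
Pythagorean identity in the sense of \citet{Csiszar75} for the conditional
entropy studied by \citet{NJG17}; see also \citet{MC24}. Our contribution is to
show that these tools alone prove the guarantee for SVI.

Other recent analyses treat annealed Sinkhorn iterations for static transport
\citep{Chizat24,LB26} and alternating KL projections at a fixed regularization
level \citep{Peyre26}. They do not cover the conditional-entropy updates of SVI.

\section{The proof of Theorems~\ref{thm:main} and~\ref{thm:general}}
\label{app:proof}

The proof follows a single quantity, the \emph{penalized cost}
\[
 \Phi(\mu)=\E_\mu\bigl[c(s)+B\,d_s(\pi_\mu)\bigr].
\]
We first record an identity for the updates, then show that $\Phi$ bounds the
cost after rounding, and finally sum $\Phi$ along the iterates.

\subsection{The logarithm of the update}

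Define $\ell_k(s,s')=\log\bigl(\pi_{k+1}(s'|s)/\pi_k(s'|s)\bigr)$ wherever
$\pi_{k+1}(s'|s)>0$.

\begin{lemma}\label{lem:identity}
Let $\mu$ be a distribution that satisfies \eqref{eq:flow} and vanishes wherever
$\pi_{k+1}$ does. Suppose that it is $\X$-coherent if $k$ is odd and
$\Y$-coherent if $k$ is even. Then
\[
 \E_\mu\bigl[c+\ell_k/\eta\bigr]=(1-\gamma)v_k(s_0).
\]
\end{lemma}

\begin{proof}
By symmetry, let $k$ be odd. By \eqref{eq:BS}, the denominator in
\eqref{eq:update} equals $P_\X(x'|x)e^{-\eta V_k(s,x')}$. Taking logarithms in
\eqref{eq:update} therefore gives
\[
 c(s)+\ell_k(s,s')/\eta=V_k(s,x')-\gamma v_k(s').
\]
Coherence gives $\E_\mu[V_k(s,x')]=\E_\mu[v_k(s)]$. Now apply \eqref{eq:flow}
with $f=v_k$.
\end{proof}

\subsection{Constraint violations}

\begin{lemma}\label{lem:round}
The function $\Phi$ is convex, and every distribution $\mu$ satisfying
\eqref{eq:flow} obeys
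\[
 (1-\gamma)V^{\rho(\pi_\mu)}(s_0)\le\Phi(\mu).
\]
\end{lemma}

\begin{proof}
The product $\nu_\mu(s)d_s(\pi_\mu)$ equals
$\frac12\sum_{x'}\bigl|\sum_{y'}\mu(s,x'y')-\nu_\mu(s)P_\X(x'|x)\bigr|$ plus the
corresponding term for $\Y$. This is a sum of absolute values of linear functions
of $\mu$, so $\Phi$ is convex.

Consider the rounding of $F=\pi_\mu(\cdot|s)$. Step~1 removes mass $\TV(F^\X,p)$.
Step~2 acts on a matrix that is entrywise at most $F$, so it removes at most
$\TV(F^\Y,q)$. The rounded matrix is thus entrywise at most $F$ plus a
nonnegative matrix of mass $\theta\le d_s(\pi_\mu)$. Since
$V=V^{\rho(\pi_\mu)}$ takes values in $[0,B]$, it follows that
\[
 V(s)=c(s)+\gamma\sum_{s'}\rho(\pi_\mu)(s'|s)V(s')
 \le c(s)+\gamma\sum_{s'}\pi_\mu(s'|s)V(s')+B\,d_s(\pi_\mu).
\]
Averaging over $s\sim\nu_\mu$ gives $\E_\mu[V(s)-\gamma V(s')]\le\Phi(\mu)$. By
\eqref{eq:flow}, the left-hand side is $(1-\gamma)V(s_0)$.
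\end{proof}

\subsection{The proof of Theorem~\ref{thm:general}}

Let $k\ge2$ and fix $s$. One marginal of $\pi_{k+1}(\cdot|s)$ is correct. The
target for its other marginal is the corresponding marginal of $\pi_k(\cdot|s)$,
which was made correct in the previous round. Taking marginals does not increase
total variation, so
$d_s(\pi_{k+1})\le\tau:=\TV\bigl(\pi_{k+1}(\cdot|s),\pi_k(\cdot|s)\bigr)$. The
AM--GM inequality and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
 B\,d_s(\pi_{k+1})\le\frac{2\tau^2}{\eta}+\frac{\eta B^2}{8}
 \le\frac1\eta\KL\bigl(\pi_{k+1}(\cdot|s)\,\big\|\,\pi_k(\cdot|s)\bigr)
 +\frac{\eta B^2}{8}.
\end{equation}
For $k=1$, the same bound holds with $B$ added on the right, because
$d_s(\pi_2)\le1$.

Let $\mu^*$ be the occupancy of any bicausal coupling. It is coherent for both
chains and charges only admissible transitions, on which every $\pi_k$ is
positive. Hence Lemma~\ref{lem:identity} applies to $\mu^*$ in every round. It
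also applies to $\mu_{k+1}$ in round $k$, since $\pi_{k+1}$ has the marginal
required in that round. Averaging \eqref{eq:pinsker} over
$s\sim\nu_{\mu_{k+1}}$ and using the lemma for both distributions yields
\[
 \Phi(\mu_{k+1})-\frac{\eta B^2}{8}-B\,\mathbf{1}_{\{k=1\}}
 \le\E_{\mu_{k+1}}\bigl[c+\ell_k/\eta\bigr]
 =\E_{\mu^*}\bigl[c+\ell_k/\eta\bigr].
\]
Sum this over $k=1,\dots,K-1$. On admissible transitions the logarithms telescope
to $\log(\pi_K/\pi_1)\le L$. Adding $\Phi(\mu_1)\le\|c\|_\infty+2B\le3B$ and
using $c\ge0$, we get
\[
 \sum_{k=1}^K\Phi(\mu_k)\le K\,\E_{\mu^*}[c]+\frac L\eta+\frac{K\eta B^2}{8}+4B.
\]
Since $\overline\mu$ satisfies \eqref{eq:flow}, Lemma~\ref{lem:round} now gives
\[
 (1-\gamma)V^\piout(s_0)\le\Phi(\overline\mu)\le\frac1K\sum_{k=1}^K\Phi(\mu_k)
 \le\E_{\mu^*}[c]+\frac{L}{\eta K}+\frac{\eta B^2}{8}+\frac{4B}{K}.
\]
By definition, the infimum of $\E_{\mu^*}[c]$ over bicausal couplings is
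$(1-\gamma)\W(s_0)$. \qed

\subsection{The proof of Theorem~\ref{thm:main}}

Put $R=\|c\|_\infty\sqrt{L/((1-\gamma)^5K)}$, so that the assumption on $K$ reads
$18R\le\varepsilon$. With the prescribed stepsize, Theorem~\ref{thm:general} and
$KL\ge\log2$ give
\[
 V^\piout(s_0)-\W(s_0)
 \le\left(4+\frac{1-\gamma}{32}+4\sqrt{\frac{1-\gamma}{KL}}\right)R
 \le9R\le\frac\varepsilon2.
\]
This proves the theorem, and shows that $324$ may be replaced by $81$. \qed

\section{Auxiliary results}\label{app:aux}

The two lemmas also recover the structural results that the proof bypassed. We
record these here, followed by the example promised in the discussion.

\subsection{The linear program}

Theorem~1 of \citet{Calo24} states that $(1-\gamma)\W(s_0)$ is the infimum of
$\E_\mu[c]$ over distributions that satisfy \eqref{eq:flow} and are coherent for
both chains. Occupancies of bicausal couplings are such distributions, which
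gives one inequality. Conversely, every such $\mu$ has $\Phi(\mu)=\E_\mu[c]$. As
$\rho(\pi_\mu)$ is valid, Lemma~\ref{lem:round} gives
$(1-\gamma)\W(s_0)\le\E_\mu[c]$.

\subsection{The proximal form of the update}

Write $\mathcal H(\mu\|\pi)=\E_\mu[\log(\pi_\mu/\pi)]$. Proposition~1 of
\citet{Calo24} identifies $\mu_{k+1}$ as the minimizer of
$\E_\mu[c]+\mathcal H(\mu\|\pi_k)/\eta$ subject to \eqref{eq:flow} and the
coherence condition of round $k$. A feasible $\mu$ with finite objective vanishes
wherever $\pi_{k+1}$ does, so by Lemma~\ref{lem:identity} its objective equals
\[
 (1-\gamma)v_k(s_0)+\mathcal H(\mu\|\pi_{k+1})/\eta.
\]
The last term is nonnegative, and is zero exactly when
$\mu(s,s')=\nu_\mu(s)\pi_{k+1}(s'|s)$. In that case \eqref{eq:flow} reads
$\nu_\mu=(1-\gamma)\delta_{s_0}+\gamma\nu_\mu\pi_{k+1}$. This equation has a
unique solution because $\gamma<1$, so $\mu=\mu_{k+1}$.

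\subsection{Dependence of the output on the starting pair}

Let both chains live on $\{0,1,2\}$, where $0$ is absorbing and each of $1,2$
jumps to a uniform element of $\{1,2\}$. Take $c(xy)=\mathbf 1_{\{x\ne y\}}$ and
form the output from $s_0=(0,0)$. For $k\ge2$, the kernel $\pi_k$ never moves the
first coordinate away from $0$, so only $\mu_1$ charges transitions out of
$(1,1)$. Thus $\piout(\cdot|1,1)$ is the rounding of the uniform matrix, which by
symmetry is uniform on $\{1,2\}^2$. It follows that $V^\piout(1,1)\ge\gamma/2$
for every $K$, although $\W(1,1)=0$. An output formed from one starting pair
therefore need not be accurate at another.

\end{document}
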